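# Near-Minimax Rates for Noisy ℓp-Interpolation Require Six Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian features and a sparse ground truth, minimum-$\ell_p$-norm interpolators with $1<p<2$ fit noisy labels and still converge at polynomial rates. Such guarantees are known to survive under sufficiently light tails. We determine where they stop and what replaces them. For every fixed $p\in(1,2)$, every polynomial overparameterization and every tail index $\alpha>4$ of the features, we find the estimation error up to logarithmic factors. It passes through four phases and is not monotone in $\alpha$. Above an explicit threshold we also find its leading constant. In regression, rates arbitrarily close to $1/n$ are attainable if and only if $\alpha\ge6$. The same analysis gives matching bounds for maximum-$\ell_p$-margin classifiers, which can be polynomially smaller than the previous upper bound even for Gaussian features.

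## 1 Introduction

Linear models are the simplest setting in which a predictor can fit noisy labels exactly and still generalize. Whether it does depends on the norm that selects the interpolator. For isotropic Gaussian features and a sparse ground truth, the $\ell_2$-norm loses the signal, while the $\ell_1$-norm converges only logarithmically (Wang et al., 2022). Donhauser, Ruggeri, Stojanovic and Yang (2022) showed that the norms in between do much better. For fixed $p\in(1,2)$ with conjugate exponent $q$, and $n\ll d\ll n^{q/2}$, the error is of order
$$\frac{d^{2p-2}}{n^p}+\frac nd. \tag{1}$$
This approaches the minimax order $1/n$ when $d\asymp n^2$ and $p$ is close to one.

Their proof needs Gaussian features, and they left other distributions open. Kur and Bizeul (2026) recovered (1), up to logarithms, for symmetric sub-Gaussian features. Adamczak et al. (2026) proved upper bounds under $2q+\varepsilon$ moments, a requirement that diverges as $p\to1$. These sufficient conditions leave a basic question:

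*How many moments do the fast rates need, and what is the error when there are fewer?*

We answer this for $d\asymp n^\beta$ with any $\beta>1$, and any tail index $\alpha>4$.

- For regression, we prove upper and lower bounds that match up to logarithms. Above a threshold $\alpha^*<\min\{2q-2,\,2\beta+2\}$, we obtain the exact leading constant (Section 2).
- For classification, we prove the corresponding results. For Gaussian features the error is of order $1\wedge(n/d+d/n^{q-1})$, so two of the three terms in the bound of Donhauser et al. are unnecessary (Section 3).

## 2 Minimum-norm Interpolators for Regression

### 2.1 Setting

Fix $p\in(1,2)$, $q=p/(p-1)$ and $\beta>1$, and let $n\to\infty$ with $d\asymp n^\beta$. The ground truth is $w^*=(1,0,\dots,0)$. We observe i.i.d. features $x_i=(z_i,a_i)\in\mathbb R\times\mathbb R^d$ with independent coordinates, whose laws do not depend on $n$. The labels are $y_i=z_i+\xi_i$, with independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$.

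The coordinate $z_i$ has mean zero, variance one and a finite fourth moment. The entries of $a_i$ are copies of a symmetric variable $a$ of variance one. For some $\alpha>4$ and all $x\ge1$, we always assume (T1) and sometimes (T2):
$$\text{(T1)}\quad \mathbb P(|a|>x)\le Cx^{-\alpha},\qquad\qquad \text{(T2)}\quad \mathbb P(|a|>x)\ge cx^{-\alpha}.$$
In particular, all coordinates may have the same heavy-tailed law. Gaussian features satisfy (T1) for every $\alpha$. We study
$$\hat w=\operatorname*{argmin}_w\{\|w\|_p:\langle x_i,w\rangle=y_i\ \ \forall i\},\qquad \mathcal R_R=\|\hat w-w^*\|_2^2.$$

### 2.2 Main Result

The rate depends on three scales:
$$T=\sqrt n\,(d/n)^{1/q},\qquad R=d^{1/\alpha},\qquad M=(nd)^{1/\alpha}.$$
Under (T1) and (T2), $R$ is the size of the largest entry of one sample and $M$ that of the whole data set. Define
$$B=\frac{(T\vee R)^p}{n}=\frac{d^{p-1}}{n^{p/2}}\vee\frac{d^{p/\alpha}}n,\qquad 
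H=\begin{cases}M^{2q-2}/T^{2q},& M\le T,\\ nd/T^{\alpha+2},& R\le T\le M,\\ n/R^2,& T\le R.\end{cases}$$
For $\alpha<2q-2$, $H$ is the smallest of these three expressions. For $\alpha\ge2q-2$, it is at most $nd/T^{2q}=o(n/d)$. Comparing exponents shows that $H=o(n/d)$ exactly when
$$\alpha>\alpha^*:=\min\Big\{\frac{2(q-1)(\beta+1)}{q+\beta-1},\ \frac{4\beta q}{q+2\beta-2}-2\Big\},$$
and that $R=o(T)$ in this case.

For the constants, let $m_k=\mathbb E|Z|^k$ with $Z\sim\mathcal N(0,1)$, let $c_q=m_{2q-2}/m_q^2$, and let $f(s)=\sigma^2+(1-s)^2$. Put
$$\theta=\frac{(m_qd)^{p-1}}{n^{p/2}},\qquad \nu_\theta=\operatorname*{argmin}_s\big\{\theta|s|^p+f(s)^{p/2}\big\},\qquad v_\theta=c_qf(\nu_\theta)\frac nd. \tag{2}$$
We write $\tilde\Theta$ for upper and lower bounds that match up to powers of $\log n$, and $\sim$ when a ratio tends to one in probability.

**Theorem 2.1.** *Consider the setting of Section 2.1.*

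*(a) Under (T1) and (T2), with probability tending to one,*
$$\mathcal R_R=\tilde\Theta\Big((B\wedge1)^2+\frac nd+H\Big).$$

*(b) Under (T1) with $\alpha>\alpha^*$, we have $\mathcal R_R\sim(1-\nu_\theta)^2+v_\theta$. For $\beta<q/2$ this reads*
$$\mathcal R_R\sim\sigma^{4-2p}m_q^{2p-2}\,\frac{d^{2p-2}}{n^p}+c_q\,\sigma^2\frac nd .$$

The proof is in the appendix.

**Sharpness of the moment condition.** For $\beta<q/2$, part (a) shows that (1) holds up to logarithms if and only if $R=O(T)$ and $H$ is at most of order (1). If $\beta\le(p+1)/(2p-1)$, so that $n/d$ dominates (1), this is exactly the condition $\alpha\ge\alpha^*$. For $4<\alpha<\alpha^*$ the error is then larger by a power of $n$.

**Rates close to $1/n$.** Write the rate in part (a) as $n^{e(p,\beta,\alpha)}$.

**Corollary 2.2.** *The infimum of $e(p,\beta,\alpha)$ over $p\in(1,2)$ and $\beta>1$ equals $-1$ if $\alpha\ge6$. It is strictly larger if $4<\alpha<6$.*

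*Proof.* Since $B\gtrsim n^{p/2-1}$, we always have $e>-1$. If $\alpha\ge6$, take $\beta=2$. Then $\alpha^*<6$ and $e\le3p-4$, which tends to $-1$ as $p\to1$.

Now let $\alpha<6$ and suppose that $e\le-1+\varepsilon$ for a small $\varepsilon$. Then $\beta\ge2-\varepsilon$ and $T\vee R\lesssim n^{(1+\varepsilon)/2}=o(M)$. Hence $H=nd/(T\vee R)^{\alpha+2}\gtrsim n^{2-\alpha/2-O(\varepsilon)}$. This is a contradiction, because $2-\alpha/2>-1$. ∎

**Comparison with existing bounds.** For fixed $p$, part (b) sharpens the bounds of Donhauser et al. (2022) and Kur and Bizeul (2026) to an asymptotic equality, under finitely many moments. Part (a) covers regimes in which their rate is false. Neither part requires $d\ll n^{q/2}$.

## 3 Maximum-margin Interpolators for Classification

### 3.1 Setting

The features are as before, except that $z_i$ is now sub-Gaussian. The labels satisfy $y_i\in\{\pm1\}$, and $(z_i,y_i)$ has a fixed law and is independent of $a_i$. We assume
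$$\mathbb E[yz]>0,\qquad \mathbb P(yz<0)>0.$$
This includes the logistic, random-flip and noisy-quantization models of Donhauser et al. We study
$$\hat w=\operatorname*{argmin}_w\{\|w\|_p:y_i\langle x_i,w\rangle\ge1\ \ \forall i\},\qquad \mathcal R_C=\big\|\hat w/\|\hat w\|_2-w^*\big\|_2^2 .$$
In (2) we now use $f(s)=\mathbb E(1-syz)_+^2$. In both settings $\bar\nu>0$ denotes the minimizer of $f$.

### 3.2 Main Result

**Theorem 3.1.** *Consider the setting of Section 3.1.*

*(a) Under (T1) and (T2), with probability tending to one,*
$$\mathcal R_C=\tilde\Theta\Big(1\wedge\Big[\Big(\frac nd+H\Big)(1\vee B)^{2q-2}\Big]\Big).$$

*(b) Under (T1) with $\alpha>\alpha^*$, we have $\mathcal R_C\sim2-2(1+v_\theta/\nu_\theta^2)^{-1/2}$. In particular,*
$$\mathcal R_C\sim c_q\frac{f(\bar\nu)}{\bar\nu^2}\,\frac nd\quad\text{if }\beta<\frac q2,\qquad\quad \mathcal R_C\sim\frac{m_{2q-2}}{(\mathbb E[yz])^{2q-2}}\,\frac d{n^{q-1}}\quad\text{if }\frac q2<\beta<q-1 .$$

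**Comparison with existing bounds.** For Gaussian features and $\beta<q/2$, Donhauser et al. prove
$$\mathcal R_C=\tilde O\big(d^{3p-3}/n^{3p/2}+n/d+1/n\big).$$
Part (b) shows that the middle term alone is the truth. An error below $1/n$ does not contradict minimax bounds for richer sparse classes, since 1-sparse vectors have only finitely many directions.

**Comparison with regression.** For $\alpha>\alpha^*$, regression is consistent exactly when $\beta<q/2$, and classification exactly when $\beta<q-1$. Throughout the latter range, $\alpha^*$ is the sharp threshold for the Gaussian classification rate among tail indices $\alpha>4$.

## 4 Interpretation of the Results

The following picture explains the phases, although the proofs do not rely on it. Spreading the noise over all coordinates adds about $T^{-p}$ per sample to $\|w\|_p^p$. A single feature value of size $x$ can absorb one noisy label at cost $x^{-p}$, and doing so adds $x^{-2}$ to the error. Entries above $T$ are therefore used to memorize individual samples.

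As the tail gets heavier, large entries are first irrelevant. Next, the largest ones can dominate the variance while still lying below $T$. Then about $ndT^{-\alpha}$ samples are memorized, each contributing $T^{-2}$. Finally, all samples are memorized by entries of size $R$. From that point on, heavier tails reduce the variance, but they increase the bias by making memorization cheaper.

The table lists the exponent of $n$ in the error for $p=16/15$ and $\beta=3$, where $\alpha^*=20/3$.

| $\alpha$ | 4.5 | 4.8 | 5 | 6 | 6.5 | $\ge20/3$ |
|---|---|---|---|---|---|---|
| Regression | $-1/3$ | $-1/4$ | $-3/8$ | $-2/3$ | $-2/3$ | $-2/3$ |
| Classification | $-1/3$ | $-1/4$ | $-3/8$ | $-1$ | $-20/13$ | $-2$ |

The earlier Gaussian classification bound has exponent $-1$ in this example.

## 5 Proof Idea and Discussion of the Assumptions

### 5.1 Proof idea

We replace the interpolation constraints by a penalty that confines the dual variables to a box. For this relaxed problem, we control each coefficient by deleting its column *together with the rows in which that column is large*. This bounds the effect of an arbitrarily large entry and produces the term $H$. A fourth-moment version of the same estimate shows that the relaxation changes the interpolator negligibly. The constants and lower bounds come from relating each coefficient to a dual vector that is independent of its column.

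Several ingredients are borrowed. Splitting off the signal coordinate and reducing it to a scalar problem follows Donhauser et al. (2022). Deleting rows and columns is the method of El Karoui et al. (2013). Our counting bounds use the small-ball method (Koltchinskii and Mendelson, 2015). Barzilai and Shamir (2026) use the central limit theorem to show that the dual problem is nearly Euclidean on flat vectors. Appendix E combines a quotient property (Wojtaszczyk, 2010) with 2-uniform convexity, which Kur and Bizeul (2026) also exploit.

### 5.2 Limitations and discussion of the assumptions

**Assumption on $p$ and $d$.** Our statements are asymptotic, with $p$ and $\beta$ fixed. Donhauser et al. allow $p$ to approach one slowly and give polynomially small failure probabilities. We do not recover these two features.

**Assumption on the features.** We use independence, symmetry of $a$, and $\alpha>4$. In classification, the relevant coordinate must be sub-Gaussian.

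**Assumption on the sparsity.** As in Donhauser et al., the ground truth is 1-sparse.

## 6 Related Work

Koehler et al. (2021) bound the error of general minimum-norm interpolators for Gaussian features. For $p=1$, tight Gaussian rates are due to Wang et al. (2022) in regression and Stojanovic et al. (2022) in classification. Muthukumar et al. (2021) separate classification from regression for $p=2$ with anisotropic features.

The closest non-Gaussian result is that of Kur and Bizeul (2026). Barzilai and Shamir (2026) treat sub-Gaussian features, and Adamczak et al. (2026) treat features with $2q+\varepsilon$ moments. These two papers allow more general targets and covariances than we do. In our isotropic model, however, their stated consistency conditions require both $n\lesssim d^{2/q}$ and $d^{2/q}=o(n)$, so they do not cover it. We are not aware of earlier work that identifies $H$, the tail dependence of $B$, or $\alpha^*$.

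## 7 Conclusion and Future Work

A small $p$ favors the sparse signal, but it also favors memorizing labels through rare large feature values. Theorems 2.1 and 3.1 quantify this effect for all tail indices above four. The range $2<\alpha\le4$, growing sparsity and dependent coordinates remain open.

---

## A Notation and the Relaxed Problem

We prove both theorems together. Let $L=\log n$ and take $n$ large. Constants, including those in $\lesssim$, may depend on $p,\beta,\alpha$ and the distributions. We write $x\preceq y$ for $x\le L^Cy$, $x\ll y$ for $x\le n^{-c}y$, and "whp" for probability tending to one.

Set $S=T\vee R$ and $U=S\wedge M$. Then
$$B=S^p/n,\qquad H=ndU^{2q-2-\alpha}S^{-2q},\qquad T^q=dn^{q/2-1},\qquad \sqrt n\ll S,\qquad d\le U^\alpha .$$
We often use $p(q-1)=q$ and $(p-1)(q-2)=2-p$. Each of these scales is of the order of a fixed power of $n$, so there are two cases:

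- the **light case** $R\ll T$, in which $S=T$;
- the **heavy case** $R\gtrsim T$, in which $S\asymp R$ and $H\asymp n/R^2\gg n/d$.

The heavy case arises only in part (a) of the theorems, so we assume (T2) there.

**A common formulation.** In regression, set $t_i=z_i$, $b_i=y_i$ and $\mathcal C=\mathbb R$. In classification, set $t_i=y_iz_i$, $b_i=1$ and $\mathcal C=[0,\infty)$, and replace $a_i$ by $y_ia_i$. By symmetry, the matrix $A$ with rows $a_i$ and columns $A_j$ still has i.i.d. entries and is independent of $(t,b)$.

Let $X=(t,A)$, and from now on let $x_i$ denote its rows. Let $\Pi$ be the coordinatewise projection onto $\mathcal C$, and put $\ell(r)=|\Pi r|$ for scalar $r$. Then $\hat w$ minimizes $\|w\|_p$ subject to $\Pi(b-Xw)=0$, and $f(s)=\mathbb E\,\ell(b_1-st_1)^2$. Whp, $\|t\|_2+\|b\|_2\lesssim\sqrt n$.

**The relaxation.** Put
$$K=q(q+5),\qquad\Lambda=L^KS^{-p},\qquad W=L^{K/p+3},\qquad\mathcal Q=(\mathcal C\cap[-\Lambda,\Lambda])^n.$$
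Let $w=(\nu,u)\in\mathbb R\times\mathbb R^d$ minimize
$$\tfrac1p\|w\|_p^p+\Lambda\sum_i\ell(b_i-\langle x_i,w\rangle). \tag{3}$$
Let $\lambda$ maximize the dual objective $\langle\mu,b\rangle-\frac1q\|X^\top\mu\|_q^q$ over $\mu\in\mathcal Q$. Ties are always broken by smallest Euclidean norm. With $\psi(x)=|x|^{q-1}\operatorname{sgn}x$, convex duality gives
$$w=\psi(X^\top\lambda),\qquad\langle b-Xw,\mu-\lambda\rangle\le0\quad\forall\mu\in\mathcal Q. \tag{4}$$

Define $D(\mu,\mu')=\langle\psi(A^\top\mu)-\psi(A^\top\mu'),A^\top(\mu-\mu')\rangle$, and let $D_j$ be this sum without its $j$th term. Its terms satisfy
$$(\psi(x)-\psi(x'))(x-x')\gtrsim(|x|\vee|x'|)^{q-2}(x-x')^2\gtrsim|x-x'|^q. \tag{5}$$

**Deletion.** Delete a set $I$ of rows and at most one column of $A$, keeping $\Lambda$ unchanged. Let $(\tilde w,\tilde\lambda)$ be the resulting solutions, padded with zeros, and let $\tilde r=b-X\tilde w$. Adding the variational inequalities (4) of the two problems gives
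$$\langle w-\tilde w,X^\top(\lambda-\tilde\lambda)\rangle\le\sum_{i\in I}\tilde r_i\lambda_i. \tag{6}$$
On the left, each retained column contributes a nonnegative term of the form (5). A deleted column $j$ contributes $u_j\langle A_j,\lambda-\tilde\lambda\rangle=|u_j|^p-u_j\langle A_j,\tilde\lambda\rangle$.

A superscript $(i)$ denotes deletion of row $i$ only, and $[j]$ deletion of column $j$ only. Put $h_j=\langle A_j,\lambda^{[j]}\rangle$. Call an entry $(i,j)$ *isolated* if $\sum_{k\ne i}A_{kj}^2\le2n$. This event has probability at least $1/2$ and is independent of $A_{ij}$. Hoeffding's inequality for the signs of $A_j$ and a union bound show that whp, for all $j$ and all isolated $(i,j)$,
$$|h_j|\le L\Lambda\|A_j\|_2,\qquad|h_j-A_{ij}\lambda_i^{[j]}|\le L\Lambda\sqrt{2n}. \tag{7}$$

**The signal coordinate.** Let $F(\mu)=\frac1q\|A^\top\mu\|_q^q$, and let $\lambda(r)$ maximize $\langle\mu,r\rangle-F(\mu)$ over $\mathcal Q$. As in (6),
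$$D(\lambda(r),\lambda(r'))\le\langle r-r',\lambda(r)-\lambda(r')\rangle. \tag{8}$$
Thus $\gamma(s):=\langle t,\lambda(b-st)\rangle$ is nonincreasing. By Lemma B.2(b) below, $A$ has rank $n$ whp. Then (4) gives
$$\lambda=\lambda(b-\nu t),\qquad\psi^{-1}(\nu)=\gamma(\nu). \tag{9}$$

**Truncated moments.** Let $2\le\rho\le n^C$. Let $v\in\mathbb R^n$ have i.i.d. entries distributed as $a\mathbf 1\{|a|\le\rho\}$, or as $a$ conditioned on $|a|\le\rho$. For fixed $k\ge2$, Rosenthal's inequality and (T1) give
$$\mathbb E|\langle v,\mu\rangle|^k\lesssim\|\mu\|_2^k+\|\mu\|_k^k\,\mathbb E|v_1|^k\lesssim\|\mu\|_2^k+n\|\mu\|_\infty^k(L+\rho^{k-\alpha}). \tag{10}$$

## B Localization Step

Call $\mu$ *flat* if $\|\mu\|_\infty\le\Lambda$ and $\|\mu\|_2\ge c_0\sqrt nS^{-p}$, where $c_0$ is a small constant.

**Lemma B.1.** *Whp the following hold.*

*(a) The vector $\lambda$ is flat. For all $r=b-st$ with $|s|\le\bar\nu+1$, the vector $\lambda(r)$ is flat and $\langle r,\lambda(r)\rangle\gtrsim1/B$.*

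*(b) For all $v\in\mathbb R^{1+d}$ and all $|I|\le L$,*
$$\|v\|_2\lesssim\frac1n\sum_{i\notin I}\ell(-\langle x_i,v\rangle)+L^2B^{1/p}\|v\|_p .$$

*(c) Every $\tilde w$ with $|I|\le L$, including $w$, satisfies $\|\tilde w\|_p\le WB^{-1/p}$ and $\|\tilde w\|_2\le W$.*

*Proof.* Let $G=\{i:\|a_i\|_\infty\le C_0S\}$, with $C_0$ so large that $\mathbb P(i\in G)\ge1/2$. Let $\zeta\in[-1,1]^n$ be independent of $A$, and let $\zeta^G$ be $\zeta$ with the coordinates outside $G$ set to zero. Given $(G,\zeta)$, the quantity $\|A^\top\zeta^G\|_q^q$ is a sum of $d$ independent terms. By (10),
$$\begin{aligned}\text{its mean is }&\lesssim dn^{q/2}+nd(L+S^{q-\alpha})\lesssim nS^q,\\ \text{its variance is }&\lesssim dn^q+nd(L+S^{2q-\alpha})=o(n^2S^{2q}).\end{aligned} \tag{11}$$

(a) In regression, take $\zeta_i=\operatorname{sgn}\xi_i$. In classification, take $\zeta_i=1$ if $t_i<0$, and $\zeta_i=\mathbb E(t_1)_-/\mathbb E(t_1)_+$ otherwise. In both cases $\zeta_i\in\mathcal C$, $\mathbb E\zeta_it_i=0$ and $\mathbb E\zeta_ib_i>0$. By Chebyshev's inequality, whp
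$$\langle\zeta^G,b\rangle\gtrsim n,\qquad|\langle\zeta^G,t\rangle|\le L\sqrt n,\qquad\|A^\top\zeta^G\|_q^q\lesssim nS^q.$$
Test each dual problem with $\varepsilon S^{-p}\zeta^G$, for a small constant $\varepsilon$. The value is at least $(c\varepsilon-C\varepsilon^q-o(1))nS^{-p}\gtrsim1/B$. The optimal values are at most $\langle b,\lambda\rangle$ and $\langle r,\lambda(r)\rangle$, respectively. Cauchy–Schwarz gives flatness.

(b) For $v=(s,v')$, let $E(v)=\mathbb E[\mathbf 1_{i\in G}\,\ell(-\langle x_i,v\rangle)]$. Jensen's inequality over $a_i$ gives $E(v)\gtrsim|s|$, since $t_i$ takes both signs. The Lipschitz property of $\ell$ and the fourth moment of $a$ give $E(v)\ge c\|v'\|_2-|s|$. Hence $E(v)\gtrsim\|v\|_2$.

Let $\epsilon_i$ be independent random signs. Symmetrization, contraction and (11) give
$$\mathbb E\sup_{\|v\|_p\le1}\Big|\sum_{i\in G}\ell(-\langle x_i,v\rangle)-nE(v)\Big|\lesssim\mathbb E\Big\|\sum_{i\in G}\epsilon_ix_i\Big\|_q\lesssim n^{1/q}S=nB^{1/p}.$$
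Also $\mathbb E\sum_{i\in G}\|a_i\|_q^q\lesssim nS^q$. So whp both the supremum and $\max_{i\in G}\|x_i\|_q$ are at most $LnB^{1/p}$. Removing $L$ rows costs at most $L^2nB^{1/p}\|v\|_p$.

(c) Comparing with the zero vector in (3) gives $\|\tilde w\|_p^p\lesssim\Lambda n=L^K/B$ and $\sum_{i\notin I}\ell(-\langle x_i,\tilde w\rangle)\le2\|b\|_1\lesssim n$. Now apply (b). ∎

Put $F_0(\mu)=dm_q\|\mu\|_2^q/q$. Set $\kappa=cT^p$ in the light case and $\kappa=cnR^{p-2}L^{2-q}$ in the heavy case.

**Lemma B.2.** *Whp the following hold.*

*(a) $D_j(\mu,\mu')\ge\kappa\|\mu-\mu'\|_2^2$ for all flat $\mu$, all $\mu'$ and all $j$.*

*(b) $\|A^\top\mu\|_q\gtrsim L^{-1}n^{1/q-1/2}S\|\mu\|_2$ for all $\mu$.*

*(c) In the light case, $F(\mu)\ge(1-n^{-c})F_0(\mu)$ for all flat $\mu$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $\mathcal S$, and the empirical measure $P_d$ of $d$ i.i.d. points with law $P$,
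$$\mathbb P\Big(\exists E:\ P(E)-P_d(E)>\eta\sqrt{P(E)}\Big)\le4\mathcal S(2d)e^{-d\eta^2/4}.$$
Apply it to the columns of $A$ and the sets $E=\{v:|\langle v,\mu\rangle|\ge x,\ |\langle v,\Delta\rangle|\ge x'\}$. These are Boolean combinations of four half-spaces, so $\log\mathcal S(2d)\lesssim nL$. Whp, for all such sets,
$$\#\{j:A_j\in E\}\ge dP(E)-C\sqrt{nL\,dP(E)}. \tag{12}$$
Below, $v$ is distributed as a column of $A$.

*Light case.* By Paley–Zygmund, $|\langle v,\Delta\rangle|\ge\|\Delta\|_2/2$ with probability at least a constant. Together with (12) this proves (b), since $d^{1/q}=n^{1/q-1/2}T$.

For flat $\mu$, the Berry–Esseen theorem puts $\langle v,\mu\rangle/\|\mu\|_2$ within $n^{-c}$ of $Z$ in Kolmogorov distance. Integrating (12) over thresholds up to $L\|\mu\|_2$ proves (c). It also follows that at least $cd$ columns satisfy both $|\langle A_j,\mu\rangle|\ge c\|\mu\|_2$ and $|\langle A_j,\Delta\rangle|\ge\|\Delta\|_2/2$. Take $\Delta=\mu-\mu'$. Then (5) and $d\|\mu\|_2^{q-2}\gtrsim T^p$ prove (a).

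*Heavy case.* Let $\mu\ne0$ and $x=R\|\mu\|_2/(L\sqrt n)\gg\|\mu\|_2$. Condition on a value of $v_i$ with $|v_i\mu_i|>2x$, so that $|v_i|\ge1$. By Chebyshev's inequality, with probability $1-o(1)$ both $|\sum_{k\ne i}v_k\mu_k|$ and $\max_{k\ne i}|v_k\mu_k|$ are at most $x$. The conditional second moment of $\langle v,\Delta\rangle$ is at least $\|\Delta\|_2^2$, and its fourth moment is at most a constant times the square of the second. So $|\langle v,\Delta\rangle|\ge\|\Delta\|_2/2$ with probability at least a constant.

The resulting events are disjoint for different $i$. By (T2) and $\|\mu\|_\alpha^\alpha\ge n^{1-\alpha/2}\|\mu\|_2^\alpha$,
$$\mathbb P\big(|\langle v,\mu\rangle|\ge x,\ |\langle v,\Delta\rangle|\ge\|\Delta\|_2/2\big)\gtrsim\|\mu\|_\alpha^\alpha x^{-\alpha}\ge nL^\alpha/d .$$
By (12), more than $n$ columns have both properties. This proves (b). For flat $\mu$ we have $x\gtrsim R^{1-p}/L$, so (5) proves (a). ∎

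Applying (6) with $I=\emptyset$, we obtain whp, for all $j$,
$$\kappa\|\lambda-\lambda^{[j]}\|_2^2\le-u_j\langle A_j,\lambda-\lambda^{[j]}\rangle=u_jh_j-|u_j|^p. \tag{13}$$

## C Deletion Step

Call a data set with $n$ or $n-1$ rows *regular* if:

- all entries of $A$ are at most $LM$ in absolute value;
- each column of $A$ has at most $L/2$ entries above $S$ in absolute value;
- deleting at most $L/2$ rows and at most one column of $A$ always gives $\|\tilde w\|_2\le W$.

The first two properties fail with probability at most $CL^{-\alpha}+d(n/S^2)^{L/2}$. By Lemma B.1(c), whp the full data set and all its leave-one-row-out versions are regular.

**Proposition C.1.** *For either number of rows and $k\in\{2,4\}$,*
$$\mathbb E\big[\mathbf 1_{\rm regular}\|u\|_k^k\big]\preceq n^{k/2}d^{1-k}+ndU^{-\alpha}(U^{q-1}/S^q)^k. \tag{14}$$
*In particular, $\|u\|_2^2\preceq n/d+H$ whp.*

*Proof.* Fix $j$. Delete column $j$ and the rows $I=\{i:|A_{ij}|>S\}$. By (6) and Young's inequality,
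$$|u_j|^p\le|\langle A_j,\tilde\lambda\rangle|^q+q\Lambda\sum_{i\in I}|\tilde r_i| .$$
We bound the $(k/p)$th moment of each term on the regular event.

For the first term, condition on $I$ and on everything outside column $j$. Then $\tilde\lambda$ is fixed and vanishes on $I$. The entries of $A_j$ outside $I$ are independent copies of $a$ conditioned on $|a|\le S$. On the regular event they equal their truncations at $\rho=S\wedge LM\in[U,LU]$. With $m=k(q-1)$, the bound (10) shows that the contribution is at most
$$C\Lambda^m\big(n^{m/2}+n(L+\rho^{m-\alpha})\big)\preceq(\sqrt n/d)^k+nU^{m-\alpha}S^{-kq}.$$

For the second term, condition on column $j$ and on the rows outside $I$. Then $\tilde w$ is fixed and has $\tilde u_j=0$, while the other variables in the rows $I$ keep their original law. If $\|\tilde w\|_2\le W$, each $\tilde r_i$ with $i\in I$ therefore has conditional fourth moment $O(W^4)$. Since $k/p\le4$, the contribution is at most
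$$C(\Lambda LW)^{k/p}\,\mathbb P(I\ne\emptyset,\ \|A_j\|_\infty\le LM)\preceq nS^{-\alpha-k}\mathbf 1\{S<LM\}.$$
When $S<LM$, we have $U\le S\le LU$. Summing over $j$ proves (14). Markov's inequality gives the last claim. ∎

**Proposition C.2.** *Let $r_i^\circ=b_i-\langle x_i,w^{(i)}\rangle$. Whp, for every $i$, we have $|\langle a_i,u^{(i)}\rangle|\le LW$, and $|r^\circ_i|\le8LW$ implies $|\lambda_i|<\Lambda$.*

*Proof.* Condition on the data without row $i$, and suppose that they are regular. Truncate the summands $A_{ij}u^{(i)}_j$ at one. Markov's and Bernstein's inequalities give
$$\mathbb P\big(|\langle a_i,u^{(i)}\rangle|>LW\big)\le\mathbb E[a^4]\,\|u^{(i)}\|_4^4+2e^{-cL^2}.$$
By (14), the expected sum of these bounds over $i$, on the regular events, is $\preceq(n/d)^3+(n/S^2)^2\ll1$. This proves the first claim.

Let $\Delta=\lambda-\lambda^{(i)}$, so that $\Delta_i=\lambda_i$, and write $D=D(\lambda,\lambda^{(i)})$. By (6) and Lemma B.2(a),
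$$\kappa\|\Delta\|_2^2\le D\le|r_i^\circ||\lambda_i| .$$
Suppose that $|r_i^\circ|\le8LW$. In the light case, $|\lambda_i|\le8LW/\kappa\lesssim L^{K-q-1}T^{-p}=o(\Lambda)$.

In the heavy case, an entry is isolated and has absolute value in $[R/L,R]$ with probability $\gtrsim L^\alpha/d$. The columns are independent, so whp
$$\text{every row }i\text{ has an isolated entry }(i,j)\text{ with }R/L\le|A_{ij}|\le R. \tag{15}$$
For this entry, (5) gives
$$\frac RL|\lambda_i|\le|\langle A_j,\Delta\rangle|+\sqrt{2n}\,\|\Delta\|_2\lesssim D^{1/q}+\sqrt{nD/\kappa}.$$
Since $D\le8LW\Lambda\lesssim L^{2K-q-1}R^{-p}$, we get $|\lambda_i|\lesssim L^{K-1/2}R^{-p}=o(\Lambda)$. ∎

## D Bounding the Signal Coordinate

**Proposition D.1.** *Whp, in regression $0<1-\nu<2$ and $1-\nu=\tilde\Theta(B\wedge1)$. Whp, in classification $\nu>0$ and $\nu=\tilde\Theta((1\vee B)^{1-q})$.*

*Proof. Regression.* Fix a deterministic $\delta\in(0,1]$ and put $r=\xi+\delta z$. Let $\varphi$ be the density of $\xi_1$. Taylor's formula in $L^1(dx)$ and the identity $x\varphi(x)=-\sigma^2\varphi'(x)$ show that both
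$$\mathbb E[z_1\varphi(x-\delta z_1)]\qquad\text{and}\qquad\frac{\delta x}{\sigma^2}\,\mathbb E\varphi(x-\delta z_1)$$
are within $O(\delta^2)$ of $-\delta\varphi'(x)$ in $L^1$. Hence $\mathbb E\big|\mathbb E[z_i\mid r_i]-\delta r_i/\sigma^2\big|\lesssim\delta^2$.

Given $(r,A)$, the vector $\lambda(r)\in\mathcal Q$ is fixed and the $z_i$ are independent. Markov's and Chebyshev's inequalities give, whp,
$$\gamma(1-\delta)=\frac\delta{\sigma^2}\langle r,\lambda(r)\rangle+O\big(L\Lambda(n\delta^2+\sqrt n)\big). \tag{16}$$
Here $L\Lambda\sqrt n\to0$, and $1/B\lesssim\langle r,\lambda(r)\rangle\lesssim L^K/B$.

For $\delta=(B\wedge1)L^{-K-1}$, this yields $\gamma(1-\delta)=o(1)$. By (9) and monotonicity, $\nu<1-\delta$. It follows that $\psi^{-1}(\nu)\ge\gamma(1-\delta)$, so $\nu>-1$. This settles the case $B\gtrsim1$. If $B\ll1$, take also $\delta=LB$. Then $\gamma(1-\delta)\gtrsim L$, so $\nu>1-LB$.

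*Classification.* The upper bound follows from $|\nu|\le W$ and $|\nu|^{p-1}\le\Lambda\|t\|_1\preceq1/B$.

For the lower bound, $\lambda(b)$ is independent of $t$. By Lemma B.1(a), whp
$$\gamma(0)\ge\mathbb E[t_1]\langle b,\lambda(b)\rangle-L\Lambda\sqrt n\gtrsim1/B.$$
Let $s>0$ and $\Delta=\lambda(b)-\lambda(b-st)$. By (5), (8) and Lemma B.2(b),
$$n\Big(\frac{S\|\Delta\|_2}{L\sqrt n}\Big)^q\lesssim s\sqrt n\,\|\Delta\|_2 .$$
Therefore $\gamma(0)-\gamma(s)\le\|t\|_2\|\Delta\|_2\lesssim s^{p-1}L^p/B$. So $\gamma\gtrsim1/B$ on $(-\infty,L^{-q-1}]$, and (9) gives $\nu\gtrsim L^{-q-1}\wedge B^{1-q}$. ∎

## E Removing the Relaxation

**Proposition E.1.** *Whp, $\hat w=w$ in classification, and $\|\hat w-w\|_2=o(1-\nu)$ in regression.*

*Proof.* By (4), row $i$ has zero loss whenever $|\lambda_i|<\Lambda$. In classification, $\max_i|t_i|\le L$ whp, so $|r_i^\circ|\le1+2LW$ for all $i$. By Proposition C.2, all losses vanish, and so $w=\hat w$.

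In regression, put $\delta=1-\nu\in(0,2)$ and $e=b-Xw$. We first bound $e$. Comparing the objectives with and without row $i$ gives $|e_i|\le|r_i^\circ|$. The first-coordinate term of (6) gives
$$W^{p-2}(\nu-\nu^{(i)})^2\lesssim\Lambda|r_i^\circ|.$$
Whp $\max_i|z_i|\le n^{1/4}$ and $\max_i|\xi_i|\le L$. Since $\Lambda\sqrt n\ll1$, it follows that
$$|r_i^\circ|\le2LW+\delta|z_i|+|r_i^\circ|^{1/2}.$$
If $e_i\ne0$, then $|r_i^\circ|>8LW$ by Proposition C.2, and hence $|r_i^\circ|\le2\delta|z_i|$. So $e_i^2\lesssim\delta^4z_i^4/(LW)^2$ for every $i$, and whp
$$\|e\|_2/\sqrt n\lesssim\delta^2/(LW).$$

By Lemma B.2(b) and duality, there is $v=(0,v')$ with $Xv=e$ and $\|v\|_p\lesssim B^{-1/p}\delta^2/W$. The Bregman divergence $\mathrm{Br}$ of $\frac1p\|\cdot\|_p^p$ satisfies
$$\|x-x'\|_p^2\,(\|x\|_p+\|x'\|_p)^{p-2}\lesssim\mathrm{Br}(x,x')\lesssim\|x-x'\|_p^p,$$
by the corresponding scalar inequalities and Hölder's inequality. The gradient at $w$ is $X^\top\lambda$. Moreover, $X\hat w=X(w+v)$ and $\|\hat w\|_p\le\|w+v\|_p$. Therefore $\mathrm{Br}(\hat w,w)\le\mathrm{Br}(w+v,w)$. With Lemma B.1(c), this gives
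$$\|\hat w-w\|_p\lesssim B^{-1/p}\delta^pW^{1-p}.$$
Finally, $X(\hat w-w)=e$, so Lemma B.1(b) gives
$$\|\hat w-w\|_2\lesssim\delta^2/(LW)+L^2W^{1-p}\delta^p=o(\delta),$$
because $W^{p-1}\ge L^{q+5}$. ∎

## F The Light Case

### F.1 The dual vector

For $r=b-st$, define $\mu_s\in\mathbb R^n$ by
$$(\mu_s)_i=\frac{f(s)^{p/2-1}}{n\theta}\,\Pi r_i\,\mathbf 1\{|r_i|\le L\}.$$
The function $f$ is bounded away from zero, and $n\theta\asymp T^p$. Thus $\|\mu_s\|_\infty\lesssim LT^{-p}$.

**Lemma F.1.** *For any deterministic sequence $s$ with $|s|\le\bar\nu+1$, whp $\|\lambda(b-st)-\mu_s\|_2=o(\sqrt nT^{-p})$.*

*Proof.* Let $\Psi(\mu)=\langle\mu,r\rangle-F(\mu)$ and $\Psi_0(\mu)=\langle\mu,r\rangle-F_0(\mu)$. The maximizer of $\Psi_0$ over $\mathcal C^n$ is
$$\mu^0=(dm_q)^{1-p}\|\Pi r\|_2^{p-2}\,\Pi r .$$
Put $\rho_1=\sqrt{RT}$. Obtain $\mu^1\in\mathcal Q$ from $\mu_s$ by zeroing the rows with $\|a_i\|_\infty>\rho_1$. Each row is zeroed with probability $o(1)$, independently of $r$. By the law of large numbers, $\mu^0$, $\mu_s$ and $\mu^1$ are whp within $o(\sqrt nT^{-p})$ of one another.

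Condition on $r$ and on the set of zeroed rows. The variables $\langle A_j,\mu^1\rangle/\|\mu^1\|_2$ are then i.i.d. and asymptotically standard normal. By (10), their $(q+\varepsilon)$th moments are bounded for small $\varepsilon>0$, because
$$n^{1-q/2}\rho_1^{q-\alpha}=(R/\rho_1)^\alpha(\rho_1/T)^q\ll1.$$
The weak law for uniformly integrable arrays gives $F(\mu^1)\sim F_0(\mu^1)$.

On $\mathcal Q$ we have $F_0\preceq nT^{-p}$. Lemmas B.1(a) and B.2(c) now give
$$\Psi_0(\lambda(r))\ge\Psi(\lambda(r))-o(nT^{-p})\ge\Psi(\mu^1)-o(nT^{-p})=\Psi_0(\mu^0)-o(nT^{-p}).$$
On the other hand, convexity of $x\mapsto x^{q/2}$ and optimality of $\mu^0$ give, for $\mu\in\mathcal C^n$,
$$\Psi_0(\mu^0)-\Psi_0(\mu)\ge\tfrac12dm_q\|\mu^0\|_2^{q-2}\|\mu-\mu^0\|_2^2\gtrsim T^p\|\mu-\mu^0\|_2^2 .$$
Taking $\mu=\lambda(r)$ proves the claim. ∎

From now on, write $\mu=\mu_{\nu_\theta}$. This vector is independent of $A$.

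**Lemma F.2.** *Whp $\|\lambda-\mu\|_2=o(\sqrt nT^{-p})$. Moreover, $\nu\sim\nu_\theta$ in classification and $1-\nu\sim1-\nu_\theta$ in regression.*

*Proof.* Let
$$g(s)=-\tfrac1p(f^{p/2})'(s)=f(s)^{p/2-1}\,\mathbb E[t_1\Pi(b_1-st_1)].$$
This function is locally Lipschitz. By Cauchy–Schwarz, almost everywhere on bounded intervals,
$$-g'(s)\ge(p-1)f(s)^{p/2-1}\,\mathbb E\big[t_1^2\mathbf 1\{\Pi(b_1-st_1)\ne0\}\big]\ge c.$$
We have $g(0)>0$, $g(\bar\nu)=0$ and $\theta\psi^{-1}(\nu_\theta)=g(\nu_\theta)$. Hence $0<\nu_\theta<\bar\nu$.

Lemma F.1 gives $\theta\gamma(s)=g(s)+o(1)$ at $s=\nu_\theta\pm\eta$, for each fixed $\eta\in(0,1)$. By (9), $\nu-\nu_\theta\to0$ in probability. By (8) and Lemma B.2(a),
$$\|\lambda-\lambda(b-\nu_\theta t)\|_2\le|\nu-\nu_\theta|\,\|t\|_2/\kappa .$$
With Lemma F.1, this proves the first claim.

The ratio statements are immediate when their denominators stay away from zero. Two cases remain.

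In classification with $\theta\to\infty$, we have $\theta\psi^{-1}(\nu)=\theta\langle t,\lambda\rangle=g(\nu_\theta)+o(1)$ and $g(\nu_\theta)\to\mathbb Et_1>0$. Therefore $\nu\sim\nu_\theta\sim(\mathbb Et_1/\theta)^{q-1}$.

In regression with $\theta\to0$, we have $1-\nu_\theta\sim\sigma^{2-p}\theta$. Take $\delta=(1\pm\eta)\sigma^{2-p}\theta$ in (16). Lemma F.1 gives $\langle r,\lambda(r)\rangle\sim\sigma^p/\theta$, so $\gamma(1-\delta)=1\pm\eta+o(1)$. By (9), $1-\nu$ lies between these two values of $\delta$ whp. ∎

### F.2 The remaining coordinates

**Proposition F.3.** *In the light case, $\|u\|_2^2\sim v_\theta$ if $H\ll n/d$. If $H\gtrsim n/d$ and (T2) holds, then $\|u\|_2^2\succeq H$ whp.*

*Proof.* Put
$$m=2q-2,\qquad\bar\rho=TL^{-K-2},\qquad\rho=\bar\rho\wedge LM=\tilde\Theta(U),\qquad J=\{j:\|A_j\|_\infty\le\rho\}.$$
We will use
$$Hd/n=n^{1-m/2}U^{m-\alpha}\le(n/d)(U/\sqrt n)^m. \tag{17}$$

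*Step 1: decoupling.* By Bernstein's inequality and (7), whp all $j\in J$ satisfy $\|A_j\|_2\le L\bar\rho$ and $|h_j|\le T^{1-p}$. By (13), $|u_j|\le|h_j|^{q-1}$ and
$$\|\lambda-\lambda^{[j]}\|_2\le|h_j|^{q-1}\|A_j\|_2/\kappa\lesssim T^{-p}.$$
It follows that
$$|\psi^{-1}(u_j)-h_j|\le|h_j|^{q-1}\|A_j\|_2^2/\kappa\lesssim(L\bar\rho/T)^2|h_j|.$$
So $u_j^2=(1+o(1))|h_j|^m$ uniformly over $J$.

By Lemma F.2, there is a deterministic sequence $\varepsilon_n\to0$ such that whp the event
$$\mathcal E_j=\{\|\lambda^{[j]}-\mu\|_2\le\varepsilon_n\sqrt nT^{-p}\}$$
holds for all $j\in J$. Note that $(\mu,\lambda^{[j]})$, and hence $\mathcal E_j$, is independent of $A_j$.

*Step 2: the constant when $H\ll n/d$.* By (10),
$$\mathbb E\sum_{j\in J}\mathbf 1_{\mathcal E_j}|h_j-\langle A_j,\mu\rangle|^m\lesssim\varepsilon_n^m\frac nd+nd\Lambda^m(L+\rho^{m-\alpha})=o(n/d).$$
Given $\mu$, the variables $\mathbf 1_{j\in J}\langle A_j,\mu\rangle/\|\mu\|_2$ are i.i.d. They are asymptotically standard normal, since $\mathbb P(j\notin J)\preceq n/d$. By (10) and (17), their $(m+\varepsilon)$th moments are bounded for small $\varepsilon>0$. Therefore
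$$\sum_{j\in J}|\langle A_j,\mu\rangle|^m\sim d\,m_{2q-2}\|\mu\|_2^m\sim d\,m_{2q-2}\frac{nf(\nu_\theta)}{(dm_q)^2}=v_\theta .$$
Minkowski's inequality and Step 1 give $\sum_{j\in J}u_j^2\sim v_\theta$.

If $LM\le\bar\rho$, then whp $J$ contains every column. Otherwise, put $N=ndT^{-\alpha}\le n$. Then $NT^{-2}\preceq H$, and $|J^c|\preceq N$ whp. Cauchy–Schwarz and (14) with $k=4$ give
$$\sum_{j\notin J}u_j^2\preceq\sqrt{N\big(n^2/d^3+NT^{-4}\big)}\preceq(n/d)^{3/2}+H\ll n/d .$$

*Step 3: the lower bound when $H\gtrsim n/d$.* By (17), $\rho':=\rho/L^2\gg\sqrt n$. By (T1) and (T2),
$$\pi:=\mathbb P(\rho'<|a|\le\rho)\asymp(\rho')^{-\alpha},\qquad nd\pi\gtrsim L^\alpha.$$
For a small constant $c'$, whp at least $cn$ rows satisfy $|\mu_i|\ge2c'T^{-p}$. This follows from the Gaussian noise in regression, and from $\mathbb P(t_1<0)>0$ in classification.

Call $(i,j)$ a *spike* if $i$ is such a row, $(i,j)$ is isolated, and $\rho'<|A_{ij}|\le\rho$. A column contains at most one spike, and if it contains one, it belongs to $J$. Given $\mu$, the number of spikes is therefore binomial with mean of order $nd\pi\to\infty$.

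On $\mathcal E_j$, only $O(\varepsilon_n^2n)$ of these rows have $|\lambda_i^{[j]}|<c'T^{-p}$. By independence, the expected number of spikes $(i,j)$ for which $\mathcal E_j$ holds and $|\lambda_i^{[j]}|<c'T^{-p}$ is $O(\varepsilon_n^2nd\pi)$. So whp at least $c\,nd\pi$ spikes have $|\lambda_i^{[j]}|\ge c'T^{-p}$. For each of them, (7) gives $|h_j|\gtrsim\rho'T^{-p}$. By Step 1,
$$\|u\|_2^2\gtrsim nd\pi\,(\rho'T^{-p})^m\succeq H .\qquad∎$$

## G The Heavy Case

**Proposition G.1.** *In the heavy case, $\|u\|_2^2\succeq n/R^2$ whp.*

*Proof.* For each row $i$, choose a column $j=j(i)$ as in (15). These columns are distinct, because $R/L>\sqrt{2n}$. By (7), $|h_j|\le2R\Lambda$, so (13) gives $\kappa\|\lambda-\lambda^{[j]}\|_2^2\le2R\Lambda|u_j|$. Now write
$$A_{ij}\lambda_i=\psi^{-1}(u_j)-\sum_{k\ne i}A_{kj}\lambda_k^{[j]}-\sum_{k\ne i}A_{kj}(\lambda_k-\lambda_k^{[j]}).$$
Bound the first sum by (7) and the second by Cauchy–Schwarz. This gives
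$$R^p|\lambda_i|\preceq(R|u_j|)^{p-1}+\sqrt n/R+(R|u_j|)^{1/2}.$$
Since $\lambda$ is flat, at least $cnL^{-2K}$ rows have $R^p|\lambda_i|\ge c$. Since $\sqrt n\ll R$, each of these rows has $|u_{j(i)}|\succeq1/R$. Summing the squares proves the claim. ∎

## H Proof of Theorems 2.1 and 3.1

By Propositions D.1 and E.1, whp
$$\mathcal R_R=(1+o(1))\big((1-\nu)^2+\|u\|_2^2\big),\qquad\mathcal R_C=2-2\Big(1+\frac{\|u\|_2^2}{\nu^2}\Big)^{-1/2}\asymp1\wedge\frac{\|u\|_2^2}{\nu^2}.$$

Under (T1) and (T2), Propositions C.1, F.3 and G.1 give $\|u\|_2^2=\tilde\Theta(n/d+H)$. Together with Proposition D.1, this proves part (a) of both theorems.

If $\alpha>\alpha^*$, we are in the light case with $H\ll n/d$. Lemma F.2 and Proposition F.3 then give the general formulas in part (b). The explicit forms follow from the equation $\theta\psi^{-1}(\nu_\theta)=g(\nu_\theta)$. If $\beta<q/2$, then $\theta\to0$ and $\nu_\theta\to\bar\nu$, with $1-\nu_\theta\sim\sigma^{2-p}\theta$ in regression. If $\beta>q/2$ in classification, then $f(\nu_\theta)\to1$ and $\nu_\theta\sim(\mathbb E[yz])^{q-1}n^{q/2}/(m_qd)$. Substituting these into (2) completes the proof. ∎
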